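\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{assumptions}[theo]{Assumptions}
\theoremstyle{definition}
\newtheorem{definition}[theo]{Definition}
\newtheorem{rema}[theo]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\co}{\operatorname{co}}

\title[Shrinking velocity sets and state constraints]{Shrinking velocity sets and time-dependent state constraints: sharp distance estimates and discount thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Distance estimates for trajectories under nonsmooth state constraints often rest on a one-sided hypothesis: the velocity set may grow abruptly, but it shrinks only gradually. We study the opposite hypothesis, which allows arbitrary losses of control authority. For bounded convex velocity sets, Lipschitz in the state, and under a space-time inward pointing condition, we prove that linear distance estimates remain true, and so does Lipschitz continuity of the value function for large discounts. We then determine the price. Consider state-independent convex velocity sets in $\R^n$, $n\ge2$, that contain the origin, are bounded by $M$ and grow at rate at most $\gamma$, together with constraints that recede at speed at least $r$, where $M/r$ is large. For $\gamma=0$, the logarithm of the best constant in the distance estimate has exact order $(M/r)^{2^{n-1}-1}$. For growing sets the constant itself is at most $M/r$. For $\gamma>0$, $n\ge3$ and bounded Lipschitz costs independent of the control, the worst-case critical discount has exact order $(\gamma/M)(M/r)^{2^{n-1}-1}$.
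\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A system that operates over a long horizon tends to lose options. Actuators fail and resources run out, often suddenly, while repairs take time. If the state must also remain in a moving region, one wants to know whether a small error in the initial state can still be corrected at a proportionate cost. Such corrections are the usual route to Lipschitz regularity of the value function.

Since the work of Soner \cite{So}, they have been derived from inward pointing conditions. For smooth constraints, measurable dependence of the dynamics on time is enough \cite{FR}. At corners it is not \cite{BBV}, unless the inward pointing condition is strengthened \cite{FM}. Bettiol, Frankowska and Vinter \cite{BFV} obtained linear $L^\infty$ estimates for general closed sets when the velocity set is absolutely continuous \emph{from the left}. Bettiol and Vinter \cite{BV} relaxed this to the corresponding one-sided bounded variation. Basco and Frankowska \cite{BF} carried the method to the infinite horizon. Basco \cite{B} considered time-dependent constraints, and Lipschitz continuity of the value function for all discounts above a threshold.

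The left-sided hypothesis comes from the method. One moves inward for a short time and then repeats the reference velocities with a delay, so these velocities must still be almost available. Abrupt growth of the velocity set is therefore harmless, and shrinking is restricted. Monotonicity does not bring us back to bounded variation, because a decreasing family of convex sets can have infinite Hausdorff variation already in the plane \cite{BDLM}. To our knowledge, the right-sided hypothesis has not been treated in this generality.

In this paper we determine how far the estimates of \cite{B} extend in that direction. For bounded convex data and a space-time inward pointing condition, the distance estimate, the exponential tracking estimate and the Lipschitz regularity all survive (Theorems \ref{general} and \ref{lip}). Their constants change completely. Take state-independent velocity sets with speed bound $M$, inward margin $r$ and growth rate $\gamma$, as in Assumptions \ref{model}. For large $M/r$, the best constant $\beta_n$ in the distance estimate (for $\gamma=0$) and the worst-case critical discount $K_n$ (for $\gamma>0$) satisfy
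\[
\log\beta_n\asymp\Big(\frac Mr\Big)^{2^{n-1}-1}\quad(n\ge2),\qquad
K_n\asymp\frac\gamma M\Big(\frac Mr\Big)^{2^{n-1}-1}\quad(n\ge3),
\]
up to factors depending only on $n$ (Theorems \ref{sharpbeta} and \ref{sharpK}). Under the left-sided hypothesis, the constant is at most $M/r$ and the critical discount at most $(2\gamma/r)\log(2+2M/r)$, in every dimension. The lower bound for $\beta_n$ needs only finitely many affine constraints with fixed normals and Lipschitz offsets.

We pass from bounds on multipliers to distance estimates, as is customary for error bounds \cite{I}. The bound on multipliers comes from an inequality for nested convex sets. It is related in spirit to the length estimates for descent curves of Manselli and Pucci \cite{MP} and their relaxations \cite{DDD}, although our proof proceeds by slicing and does not use widths. The examples are obtained by deleting lattice points of a paraboloid in lexicographic order.

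Section 2 fixes the setting. Section 3 contains the convex geometry. Section 4 proves the distance estimates and their optimality, and Section 5 deals with the value function.

\section{Setting of the Problem and Backgrounds}

Let $V(t,\bar x)$ be the value of the problem
\begin{equation}\tag{$\mathcal P$}
\begin{aligned}
\text{minimize}\quad&\int_t^{\infty}e^{-\lambda s}{\bf L}(s,x(s),u(s))\,ds\\
\text{subject to}\quad&x'={\bf f}(s,x,u),\quad u(s)\in U(s)\quad\text{a.e. }s,\\
&x(t)=\bar x,\quad x(s)\in\Omega(s)\quad\forall s\ge t.
\end{aligned}
\end{equation}
Here ${\bf f}$ and ${\bf L}$ are Borel, $U$ is measurable with nonempty closed values, and the sets $\Omega(s)\subset\R^n$ are nonempty and closed. Functional constraints $h_i(s,x)\le0$ are a special case.

\subsection{Notations and Assumptions}
Throughout, $n\ge2$ and
\[
\kappa:=2^{n-1}-1.
\]
The letters $c,C$ denote positive constants depending only on $n$. We write $B(x,r)$ for closed balls, $\B=B(0,1)$, $d_E$ for the distance to $E$, and $e_1,\dots,e_n$ for the standard basis. The \emph{length} of a finite sequence $(y_k)$ is $\sum_k|y_{k+1}-y_k|$.

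An $F$-trajectory on an interval $I$ is a locally absolutely continuous solution of $x'\in F(t,x)$. Its \emph{violation} is $\varrho(x):=\sup_{t\in I}d_{\Omega(t)}(x(t))$, and it is \emph{feasible} if $\varrho(x)=0$.

We use Filippov's theorem \cite{V} in the following form. Let $F$ be bounded, measurable in $t$ and $\varphi$-Lipschitz in $x$, with nonempty closed values, and let $y$ be absolutely continuous on $[S,T]$. Then from any initial point there is an $F$-trajectory $x$ with
\[
\|x-y\|_\infty\le e^{\varphi(T-S)}\Big(|x(S)-y(S)|+\int_S^Td_{F(t,y(t))}(y'(t))\,dt\Big).
\]
If moreover the values are convex, uniform limits of $F$-trajectories are $F$-trajectories.

\begin{definition}
Let $\gamma\ge0$ be locally integrable. We call $F$ \emph{$\gamma$-right absolutely continuous} if
\[
F(t,x)\subset F(s,x)+\Big(\int_s^t\gamma\Big)\B\qquad\forall\,s<t,\ \forall\,x.
\]
\end{definition}

Exchanging $F(s,x)$ and $F(t,x)$ gives the left-sided notion of \cite{BFV,B}. For compact convex values, either condition implies measurability in $t$, as one sees from support functions.

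\begin{assumptions}\label{gen}
\
\begin{enumerate}
\item $F$ has nonempty compact convex values in $M\B$, and $F(t,\cdot)$ is $\varphi$-Lipschitz for a constant $\varphi$.
\item $F$ is $\gamma$-right absolutely continuous, and $\sup_t\int_t^{t+\Delta}\gamma\to0$ as $\Delta\to0$.
\item There is $\eps\in\,]0,M]$ such that for every $(t,x)\in\R^+\times\R^n$ some $v\in F(t,x)$ satisfies
\begin{equation}\label{ipc}
y+\tau(v+\eps\B)\subset\Omega(s+\tau)
\end{equation}
whenever $s\ge0$, $|s-t|\le\eps$, $0\le\tau\le\eps$ and $y\in\Omega(s)\cap B(x,\eps)$.
\end{enumerate}
\end{assumptions}

\begin{rema}
The inward pointing condition of \cite{B} is stated at frozen time. For moving constraints this is not sufficient. Indeed, $F\equiv[-1,1]$ and $\Omega(t)=[2t,\infty[$ satisfy the hypotheses of \cite[Theorem 4.1]{B}, yet no feasible trajectory starts on the boundary. The proof given there uses inclusions of the form \eqref{ipc}, which is why we adopt this space-time version.
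\end{rema}

We compute optimal constants in the following class. It describes the local situation as seen from a frame that moves with the inward velocity.

\begin{assumptions}\label{model}
Let $0<r\le M$ and $\gamma\ge0$ be constants.
\begin{enumerate}
\item $F=F(t)$ is $\gamma$-right absolutely continuous, with compact convex values, and $0\in F(t)\subset M\B$.
\item The constraints recede at speed at least $r$:
\begin{equation}\label{recede}
\Omega(s)+r(t-s)\B\subset\Omega(t)\qquad\forall\,s<t.
\end{equation}
\end{enumerate}
\end{assumptions}

\begin{definition}
Let $\beta_n(M,r)$ be the infimum of all $\beta$ with the following property. For all data satisfying Assumptions \ref{model} with $\gamma=0$, and every $F$-trajectory $\hat x$ on any $[S,T]$ with $\hat x(S)\in\Omega(S)$, there is a feasible $F$-trajectory $x$ such that
\begin{equation}\label{nft}
x(S)=\hat x(S),\qquad\|x-\hat x\|_\infty\le\beta\varrho(\hat x).
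\end{equation}

For $\gamma>0$, consider $(\mathcal P)$ with ${\bf f}=u$ and $U=F$. Let $K_n(M,r,\gamma)$ be the infimum of all $K\ge0$ such that $V(t,\cdot)$ is Lipschitz on $\Omega(t)$ for all $t$, all $\lambda>K$, all data satisfying Assumptions \ref{model}, and all bounded Lipschitz ${\bf L}={\bf L}(t,x)$.
\end{definition}

\begin{rema}\label{left}
For comparison, suppose that $F$ in Assumptions \ref{model} is left absolutely continuous instead, and apply the delay argument of \cite{BFV}. If $\gamma=0$, rest for a time $\varrho(\hat x)/r$ and then follow $\hat x$ with that delay. This gives \eqref{nft} with $\beta=M/r$. If $\gamma(T-S)\le r/2$, double the delay and project the delayed velocities onto $F(t)$. The projections displace the path by at most $\varrho(\hat x)$, so it is feasible and $\beta=1+2M/r$. Iterating, as in the proof of Theorem \ref{sharpK}, bounds the critical discount by $(2\gamma/r)\log(2+2M/r)$.
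\end{rema}

\section{Shrinking Convex Sets}

The first result bounds the total decrease of a support function, observed from a moving direction, by a small multiple of the distance that the direction travels plus a constant.

\begin{lemm}[Slicing]\label{slice}
For each integer $d\ge0$ there is a constant $A_d$ with the following property. Let $I$ be an interval of length $\sigma\ge0$, let $Z_0\supset\dots\supset Z_N$ be nonempty compact convex subsets of $[-2,2]^d\times I$, and put
\[
u_k(y)=\max\{\ip ay-z:(a,z)\in Z_k\}.
\]
If $y_1,\dots,y_N\in\R^d$ has length $\ell$ and $|y_k|\le L$, then for all $\eta\in\,]0,1]$
\[
\sum_{k=1}^N\big(u_{k-1}(y_k)-u_k(y_k)\big)\le\eta\ell+A_d(\sigma+\eta L)\,\eta^{1-2^d}.
\]
\end{lemm}

\begin{proof}
For $d=0$ the sum telescopes and is at most $\sigma$. Let $d\ge1$ and argue by induction. Fix $(a^*,z^*)\in Z_N$ and put $\omega=\eta/(2\sqrt d)$. Consider the hyperplanes $\Pi=\{a_i=a_i^*+j\omega\}$, with $1\le i\le d$ and $j\in\mathbb Z$, that meet $[-2,2]^d\times I$. Their number is $P\le9d^{3/2}/\eta$. Let $\Sigma$ be their union, which meets every $Z_k$. Define $u_k^\Sigma$ by maximizing over $Z_k\cap\Sigma$, and $u_k^\Pi$ by maximizing over $Z_k\cap\Pi$ when this set is nonempty.

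(i): We claim that $\psi_k:=u_k-u_k^\Sigma$ is $\eta/2$-Lipschitz and that $0\le\psi_k(y)\le\sigma+\eta|y|/2$. Let $(a,z)$ be a maximizer for $u_k(y)$. Join it by a segment to a maximizer for $u_k^\Sigma(y)$, and let $(a',z')$ be the first point of the segment in $\Sigma$. The objective does not increase along the segment, so $(a',z')$ is also a maximizer for $u_k^\Sigma(y)$. Moreover $a$ and $a'$ lie in one closed cell of the grid, hence $|a-a'|\le\eta/2$. This proves the bounds on $\psi_k$. At almost every $y$ both convex functions are differentiable, with gradients $a$ and $a'$, which proves the Lipschitz estimate.

Summation by parts now gives
\begin{equation}\label{parts}
\sum_{k=1}^N\big(\psi_{k-1}(y_k)-\psi_k(y_k)\big)\le\psi_0(y_1)+\frac{\eta\ell}2\le\sigma+\eta L+\frac{\eta\ell}2 .
\end{equation}
It remains to estimate the sum of the numbers $D_k=u_{k-1}^\Sigma(y_k)-u_k^\Sigma(y_k)$. Let $m_k$ be the number of hyperplanes that meet $Z_{k-1}$ but not $Z_k$, so that $\sum m_k\le P$.

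(ii): If $m_k=0$, then $D_k$ is at most the sum of the nonnegative numbers $u^\Pi_{k-1}(y_k)-u^\Pi_k(y_k)$ over the hyperplanes meeting $Z_k$. On each $\Pi$ one coordinate of $a$ is constant and cancels in these differences. Apply the induction hypothesis to the nonempty sections $Z_k\cap\Pi$, with $\eta'=\eta^2/(18d^{3/2})$. We get
\[
\sum_{m_k=0}D_k\le P\eta'\ell+PA_{d-1}(\sigma+\eta L)(\eta')^{1-2^{d-1}}
\le\frac{\eta\ell}2+A_d'(\sigma+\eta L)\eta^{1-2^d},
\]
where $A_d'$ depends only on $d$.

(iii): Consider the indices with $m_k\ge1$. If $d\ge2$, use $D_k\le\sigma+4\sqrt dL$. Their total is then at most $36d^2(\sigma+\eta L)\eta^{-2}$, and $\eta^{-2}\le\eta^{1-2^d}$. If $d=1$, the grid lines meeting a convex set are consecutive. Each line meeting $Z_{k-1}$ is therefore within $m_k\omega$ of one meeting $Z_k$, and $D_k\le\sigma+m_k\omega L$. The total is at most $P(\sigma+\omega L)\le9(\sigma+\eta L)\eta^{-1}$.

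Adding \eqref{parts}, (ii) and (iii) completes the induction.
\end{proof}

\begin{definition}
Let $\mu\ge1$. Compact convex sets $G_1,\dots,G_N\subset\R^n$ are \emph{$\mu$-admissible} if $\B\subset G_k\subset\mu\B$ and there are $0\le\Gamma_1\le\dots\le\Gamma_N$ such that
\[
G_l\subset G_k+(\Gamma_l-\Gamma_k)\B\quad(k\le l),\qquad
\Gamma_N\le\begin{cases}\mu&\text{if }n\ge3,\\1&\text{if }n=2.\end{cases}
\]
We write $H_k(p)=\max_{w\in G_k}\ip pw$, and note that $H_k(p)\ge|p|$.
\end{definition}

\begin{prop}\label{drop}
Let $G_1,\dots,G_N$ be $\mu$-admissible. If $q_1,\dots,q_N$ has length $\ell$ and $H_k(q_k)=1$ for all $k$, then
\[
\sum_{k=2}^N\big(H_{k-1}(q_k)-1\big)^+\le\frac\ell4+C\mu^\kappa .
\]
\end{prop}

\begin{proof}
Keep only the indices with $\delta_k:=H_{k-1}(q_k)-1>0$. Choose $w_k\in G_{k-1}$ with $\ip{q_k}{w_k}=1+\delta_k$. Since $|q_k|\le1$, we have $1<|w_k|\le\mu$. Also
\begin{equation}\label{later}
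\ip{q_k}{w_l}\le1+|q_k|(\Gamma_l-\Gamma_k)\qquad(l>k).
\end{equation}
Sort the indices into classes according to three labels:
\begin{itemize}
\item a signed coordinate at which $|w_k|_\infty$ is attained;
\item the integer $j\ge0$ with $R/2<|w_k|_\infty\le R$, where $R=2^{-j}\mu$;
\item the integer part of $8\Gamma_k/R$.
\end{itemize}
Only values of $j$ with $2^j\le\sqrt n\mu$ occur.

(i): Fix a class, and let $k^*$ be its last index. By symmetry, suppose that its coordinate is the first, with positive sign. Put $d=n-1$ and $\sigma=2/R$. For indices in the class write
\[
w_k=\frac{(1,a_k)}{z_k},\qquad q_k=(s_k,y_k),\qquad\phi_k(a,z)=s_k+\ip a{y_k}-z .
\]
Then $a_k\in[-1,1]^d$, $1/R\le z_k\le\sigma$, and $\phi_k(a_l,z_l)=z_l(\ip{q_k}{w_l}-1)$. By \eqref{later},
\begin{equation}\label{phi}
\phi_k(a_k,z_k)\ge\frac{\delta_k}R,\qquad
\phi_k(a_l,z_l)\le\sigma|q_k|(\Gamma_l-\Gamma_k)\le\frac{|q_k|}4\quad(l>k).
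\end{equation}
Let $m_k=|y_k|_1+\sigma$, so that $|\phi_k(a_l,z_l)-s_k|\le m_k$. For $k<k^*$, \eqref{phi} gives $|s_k|\le m_k+|q_k|/4$. Since $|q_k|\le|s_k|+m_k$, it follows that $|q_k|\le4m_k$.

Define $\tau_l=4\sigma(\Gamma_{k^*}-\Gamma_l)\in[0,1]$ and the boxes
\[
Q_l=(a_l,z_l)+\tau_l\big([-1,1]^d\times[-\sigma,\sigma]\big)\subset[-2,2]^d\times[-\sigma,2\sigma].
\]
We have $\max_{Q_l}\phi_k=\phi_k(a_l,z_l)+\tau_lm_k$. By \eqref{phi}, this is at most $\tau_km_k$ for $l>k$, and at least $\tau_km_k+\delta_k/R$ for $l=k$. So, for $k<k^*$, the maximum of $\phi_k$ drops by at least $\delta_k/R$ when we pass from $\co\bigcup_{l\ge k}Q_l$ to $\co\bigcup_{l>k}Q_l$. Apply Lemma \ref{slice} to these nested sets with $L=1$, and use $\delta_{k^*}\le\sqrt nR$. We obtain
\begin{equation}\label{class}
\sum_{\text{class}}\delta_k\le R\eta\ell'+A_d(6+R\eta)\eta^{-\kappa}+\sqrt nR,
\end{equation}
where $\ell'$ is the length of $(q_k)$ restricted to the class.

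(ii): Choose $\eta=2^{j/2}/(32n\mu)\le1$, so that $R\eta=2^{-j/2}/(32n)$. For a given signed coordinate and a given $j$ there are at most $1+8\Gamma_N/R$ classes. They occupy disjoint ranges of indices, so their lengths $\ell'$ add up to at most $\ell$. Summing \eqref{class} gives
\[
\sum_k\delta_k\le\frac\ell4+C\sum_{1\le2^j\le\sqrt n\mu}\Big(1+\frac{2^j\Gamma_N}\mu\Big)\big(2^{-j\kappa/2}\mu^\kappa+2^{-j}\mu\big).
\]
If $n\ge3$, then $\Gamma_N\le\mu$ and $\kappa\ge3$, so the last sum is at most $C\mu^\kappa+C\mu\log(2\mu)$. If $n=2$, its first factor is at most $1+\sqrt2$. In both cases the sum is at most $C\mu^\kappa$.
\end{proof}

\begin{prop}[Bound on Multipliers]\label{mult}
Let $G_1,\dots,G_N$ be $\mu$-admissible. Let $p_1,\dots,p_{N+1}\in\R^n$, with $p_{N+1}=0$, and $a_k,b_k\ge0$ satisfy
\[
|p_{k+1}-p_k|\le a_k,\qquad H_k(p_{k+1})-H_k(p_k)\ge a_k-b_k\qquad(1\le k\le N).
\]
Then $\sum a_k\le\exp(C\mu^\kappa)\sum b_k$.
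\end{prop}

\begin{proof}
By homogeneity, it suffices to bound $\sum a_k$ when $\sum b_k\le1$. Put $E_k=H_k(p_k)$, $E_k'=H_k(p_{k+1})$ and $E_{N+1}=0$.

(i): We first bound $L:=\max_k|p_k|$. Suppose that $E_i>2$, and let $j>i$ be the first index with $E_j\le2$. For $i\le k<j$ we have $E_k'\ge E_k-1>1$, so $p_{k+1}\ne0$. In particular $j\le N$. Define $q_k=p_k/E_k$ for $i\le k\le j$ and, for $i\le k<j$,
\[
\delta_k=\frac{E_k'}{E_{k+1}}-1=H_k(q_{k+1})-1,\qquad\chi_k=1-\frac{E_k}{E_k'} .
\]
Let $D=\sum\delta_k^+$. Since $\log(E_k/E_{k+1})\le\delta_k-\chi_k$,
\begin{equation}\label{log}
0<\log(E_i/E_j)\le D-\sum\chi_k .
\end{equation}
Admissibility gives $\delta_k\ge-(\Gamma_{k+1}-\Gamma_k)$, hence $\sum|\delta_k|\le D+\mu$. The hypothesis gives $0\le a_k/E_k'\le\chi_k+b_k$, hence $|\chi_k|\le\chi_k+2b_k$. From the identity
\[
q_{k+1}-q_k=\delta_k\frac{p_{k+1}}{E_k'}+\frac{p_{k+1}-p_k}{E_k'}-\chi_kq_k
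\]
we deduce $|q_{k+1}-q_k|\le|\delta_k|+2\chi_k+3b_k$. By \eqref{log}, the length of $q_i,\dots,q_j$ is at most $3D+\mu+3$. Proposition \ref{drop} then yields
\[
D\le\tfrac14(3D+\mu+3)+C\mu^\kappa,
\]
so $D\le C\mu^\kappa$. As $\sum\chi_k\ge-1$, \eqref{log} gives $E_i\le2e^{D+1}$. Thus $L\le\exp(C\mu^\kappa)$.

(ii): Summing the hypothesis and using $E_N'=0$,
\[
\sum_{k=1}^Na_k-1\le\sum_{k=1}^{N-1}\big(H_k(p_{k+1})-H_{k+1}(p_{k+1})\big).
\]
The right side does not decrease if $G_k$ is replaced by $\hat G_k=G_k+(\Gamma_N-\Gamma_k)\B$. These sets are nested and lie in $2\mu\B$. Apply Lemma \ref{slice} to $\mu^{-1}\hat G_k\times\{0\}$, with $d=n$, $\sigma=0$ and $\eta=1/(2\mu)$. It bounds the right side by $\frac12\sum a_k+A_nL(2\mu)^{2^n-1}$. The conclusion follows from (i).
\end{proof}

\section{Distance Estimates on Trajectories and Their Optimality}

\begin{theo}[Distance Estimate]\label{upper}
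Let $0<r\le M$, and let $\Omega$ satisfy \eqref{recede} on $[S,T]$. Let $F=F(t)$ have compact convex values that lie in $M\B$ and meet $\frac r4\B$. Suppose that $F$ is $\gamma$-right absolutely continuous, with $\int_S^T\gamma\le M$ if $n\ge3$ and $\int_S^T\gamma\le r/4$ if $n=2$. Then for every $F$-trajectory $\hat x$ with $\hat x(S)\in\Omega(S)$ there is a feasible $F$-trajectory satisfying \eqref{nft} with
\[
\beta=\exp\big(C(M/r)^\kappa\big).
\]
\end{theo}

\begin{proof}
Fix $\eps>0$, and let $t_k=S+k\tau$ with $\tau=(T-S)/N$. Let $g_k$ be the convolution of $d_{\Omega(t_k)}$ with a fixed smooth probability density supported in $\eps\B$. Then $g_k\ge0$, $|g_k-d_{\Omega(t_k)}|\le\eps$ and $|\nabla g_k|\le1$. Moreover $\nabla g_k$ has a Lipschitz constant $L_\eps$ independent of $k$ and $N$. Take $N$ so large that $M\tau\le\eps$ and $L_\eps M^2\tau\le r/4$.

Let $W_k$ be the set of averages over $[t_{k-1},t_k]$ of measurable selections of $F$. It is compact and convex, and its support function is the average of that of $F$. The sets
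\[
G_k=\tfrac4rW_k+2\B
\]
are therefore $\mu$-admissible with $\mu=6M/r$: take for $\Gamma_k$ the average of $\frac4r\int_S^t\gamma$ over $t\in[t_{k-1},t_k]$.

For $w\in\prod_kW_k$ put $X_k=\hat x(S)+\tau(w_1+\dots+w_k)$, $0\le k\le N$. Choose $w$ to minimize
\[
\max_k|X_k-\hat x(t_k)|+\beta\max_kg_k(X_k).
\]
Comparison with the averages of $\hat x'$ shows that the minimum is at most $\beta(\varrho(\hat x)+\eps)$. We claim that $\max_kg_k(X_k)\le3\eps$ if the constant in $\beta$ is large enough. Suppose the contrary, and call $k$ \emph{active} if it attains this maximum.

(i): Let $k$ be active. Then $k\ge1$, because $g_0(X_0)\le\eps$. Also $d_{\Omega(t_k)}>0$ on $B(X_{k-1},\eps)$. On that ball \eqref{recede} gives $d_{\Omega(t_k)}\le d_{\Omega(t_{k-1})}-r\tau$. Hence
\[
g_k(X_{k-1})\le g_{k-1}(X_{k-1})-r\tau\le g_k(X_k)-r\tau,
\]
and Taylor's formula yields
\begin{equation}\label{out}
\ip{\nabla g_k(X_k)}{w_k}\ge3r/4 .
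\end{equation}

(ii): We are minimizing, over a convex set, a finite convex function composed with a smooth map. The first-order condition provides numbers $\pi_k\ge0$ of sum $1$, vanishing at inactive indices, and vectors $\zeta_k$ with $\sum|\zeta_k|\le1$, such that $w_k$ maximizes $\ip{p_k}\cdot$ on $W_k$, where
\[
p_k=-\sum_{j=k}^N\big(\beta\pi_j\nabla g_j(X_j)+\zeta_j\big),\qquad p_{N+1}=0.
\]
Set $a_k=\beta\pi_k+|\zeta_k|\ge|p_{k+1}-p_k|$. By \eqref{out},
\begin{align*}
H_k(p_{k+1})-H_k(p_k)&\ge\tfrac4r\ip{p_{k+1}-p_k}{w_k}-2a_k\\
&\ge3\beta\pi_k-\tfrac{4M}r|\zeta_k|-2a_k\ \ge\ a_k-\tfrac{7M}r|\zeta_k| .
\end{align*}
Proposition \ref{mult} gives $\beta\le\sum a_k\le\frac{7M}r\exp(C\mu^\kappa)$. Choosing $\beta$ larger than this number proves the claim.

(iii): By the definition of $W_k$, some $F$-trajectory $x_\eps$ satisfies $x_\eps(t_k)=X_k$ for all $k$. Since $\Omega$ is increasing and $M\tau\le\eps$,
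\[
\varrho(x_\eps)\le5\eps,\qquad\|x_\eps-\hat x\|_\infty\le\beta(\varrho(\hat x)+\eps)+2\eps .
\]
A subsequence converges uniformly as $\eps\to0$, and its limit is the required trajectory.
\end{proof}

The next result is the right-sided counterpart of \cite[Theorems 4.1 and 4.2]{B} for bounded convex data.

\begin{theo}\label{general}
Consider Assumptions \ref{gen}. There are $C_0,K>0$, depending on the data, with the following property. Let $\hat x$ be an $F$-trajectory on $[S,T]$ or $[S,\infty[$ with finite violation, and let $x^1\in\Omega(S)$. Then some feasible $F$-trajectory $x$ on the same interval, with $x(S)=x^1$, satisfies
\[
|x(t)-\hat x(t)|\le C_0e^{K(t-S)}\big(\varrho(\hat x)+|x^1-\hat x(S)|\big)\qquad\forall\,t .
\]
\end{theo}

\begin{proof}
Let $\beta_0$ be the constant of Theorem \ref{upper} for the speed bound $2M$ and the margin $\eps$. Choose $\Delta\in\,]0,\eps]$ such that
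\[
3M\Delta\le\eps,\qquad\sup_t\int_t^{t+\Delta}(\gamma+\varphi M)\le\frac\eps4,\qquad\varphi\Delta e^{\varphi\Delta}\beta_0\le\frac12 .
\]

1) $T-S\le\Delta$ and $x^1=\hat x(S)$.

\noindent Take $v\in F(T,x^1)$ as in \eqref{ipc}. Let $\Omega^\flat(t)$ be the closure of
\[
\bigcup_{S\le s\le t}\Big(\big(\Omega(s)\cap B(x^1,\eps)\big)+(t-s)(v+\eps\B)\Big),
\]
and write $\varrho^\flat$ for the violation of $\Omega^\flat$. Then $\Omega(t)\cap B(x^1,\eps)\subset\Omega^\flat(t)\subset\Omega(t)$, and $\Omega^\flat(t)-(t-S)v$ satisfies \eqref{recede} with $r=\eps$. Since $x^1+(t-S)v\in\Omega(t)$, the points of $\Omega(t)$ nearest to $\hat x(t)$ lie in $B(x^1,3M\Delta)$. Therefore $\varrho^\flat(\hat x)=\varrho(\hat x)$.

Let $x$ be any $F$-trajectory from $x^1$. The map $t\mapsto F(t,x(t))-v$ is $(\gamma+\varphi M)$-right absolutely continuous. Its values lie in $2M\B$, and they meet $\frac\eps4\B$ because $v$ was chosen at the final time. Apply Theorem \ref{upper} in the moving frame. We get an arc $y$ from $x^1$ with
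\[
y'(t)\in F(t,x(t)),\qquad y(t)\in\Omega^\flat(t),\qquad\|y-x\|_\infty\le\beta_0\varrho^\flat(x).
\]
By Filippov's theorem and the choice of $\Delta$, there is an $F$-trajectory $x^+$ from $x^1$ with $\|x^+-y\|_\infty\le\varrho^\flat(x)/2$. So
\[
\varrho^\flat(x^+)\le\varrho^\flat(x)/2,\qquad\|x^+-x\|_\infty\le(\beta_0+1)\varrho^\flat(x).
\]
Iterating from $\hat x$ produces a uniformly convergent sequence. Its limit is a feasible $F$-trajectory satisfying \eqref{nft} with $\beta=2(\beta_0+1)$.

2) The general case.

\noindent As in \cite{BF,B}, work on consecutive intervals of length at most $\Delta$. Suppose that the error $|x-\hat x|$ equals $\delta$ at the start of one of them. Filippov's theorem gives a continuation within $e^{\varphi\Delta}\delta$ of $\hat x$, whose violation is at most $\varrho(\hat x)+e^{\varphi\Delta}\delta$. Correct it by Case 1. Throughout the interval,
\[
|x(t)-\hat x(t)|+\varrho(\hat x)\le(1+\beta)e^{\varphi\Delta}\big(\delta+\varrho(\hat x)\big).
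\]
Take $C_0=(1+\beta)e^{\varphi\Delta}$ and $K=\Delta^{-1}\log C_0$.
\end{proof}

Both lower bounds come from the following construction.

\begin{lemm}\label{chain}
If $M/r$ is large enough, depending on $n$, there are convex polytopes $M\B\supset W_1\supset\dots\supset W_J\ni0$, points $v_k\in W_k$ and vectors $p_1,\dots,p_{J+1}$ such that:
\begin{enumerate}
\item[(a)] $v_k$ maximizes $\ip{p_k}\cdot$ on $W_k$;
\item[(b)] $p_{k+1}\ne p_k$, and $\nu_k:=(p_{k+1}-p_k)/|p_{k+1}-p_k|$ satisfies $\ip{\nu_k}{v_k}\ge2r$;
\item[(c)] $\ip{e_1}{v_k}\ge M/(2\sqrt n)$;
\item[(d)] $p_1=e_1$ and $p_{J+1}=e^{-\Lambda}e_1$, where $\Lambda\ge c(M/r)^\kappa$.
\end{enumerate}
\end{lemm}

\begin{proof}
By scaling, assume $M=\sqrt n$. Put $d=n-1$ and, for an integer $N\ge2$,
\[
N_i=N^{2^{d-i}}\quad(1\le i\le d),\qquad\delta=\frac1{8dN_1^2}.
\]
These sizes are chosen so that
\begin{equation}\label{digits}
N_1\cdots N_d=N^\kappa,\qquad N_1\cdots N_{i-1}N_i^2=N^{\kappa+1}\quad(1\le i\le d).
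\end{equation}

(i): List the integer vectors $(l,j)=(l,j_1,\dots,j_d)$ with $0\le j_i<N_i$ in lexicographic order, from $(0,0)$ to $(N_1^2,0)$. Number them $m=0,\dots,m^*$, so that $m^*=N_1^2N^\kappa$. To the $m$-th vector associate
\begin{align*}
w_m&=\big(1-\delta|j|^2-\delta l,\ j_1/N_1,\dots,j_d/N_d\big),\\
f_m&=\big(1,\ 2\delta N_1j_1,\dots,2\delta N_dj_d\big).
\end{align*}
Then $w_m\in[\frac34,1]\times[0,1]^d$, $|f_m|\le2$ and $f_0=f_{m^*}=e_1$. If $m'$ corresponds to $(l',j')$, then
\[
\ip{f_m}{w_{m'}}=1+\delta\big(|j|^2-|j-j'|^2-l'\big)\in\big[\tfrac34,\tfrac54\big].
\]
Let $P_m=\co\{0,w_m,\dots,w_{m^*}\}$, with support function $H_m$. For $m'>m$, either $l'>l$, or $l'=l$ and $j'\ne j$. Hence
\begin{equation}\label{gain}
H_{m+1}(f_m)\le H_m(f_m)-\delta\qquad(m<m^*).
\end{equation}
Along the list, the digit $j_i$ climbs to $N_i-1$ and returns to $0$ exactly $N_1^2\cdot N_1\cdots N_{i-1}$ times. Each time, the corresponding coordinate of $f_m$ travels at most $4\delta N_i^2$. By \eqref{digits}, the length $\ell$ of $(f_m)$ satisfies
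\begin{equation}\label{len}
\ell\le4d\,\delta N_1^2N^{\kappa+1}=\tfrac12N^{\kappa+1}.
\end{equation}

(ii): Cut each segment $[f_m,f_{m+1}]$ into finitely many nondegenerate pieces, on each of which $H_{m+1}$ is attained at one fixed point $w_{m'}$, $m'>m$. Denote all the pieces, in order, by $[g_k,g_{k+1}]$, $1\le k\le J$. For the $k$-th piece let $W_k=P_{m+1}$, let $v_k$ be the maximizing point, and let $s_k=|g_{k+1}-g_k|$. With $\alpha=1/(16dN)$, define
\[
p_k=\theta_kg_k,\qquad\theta_1=1,\qquad\frac{\theta_{k+1}}{\theta_k}=(1+\alpha s_k)\frac{\ip{g_k}{v_k}}{\ip{g_{k+1}}{v_k}} .
\]
Properties (a) and (c) hold by construction. Both scalar products lie in $[\frac34,\frac54]$, so $|\theta_{k+1}/\theta_k-1|\le Cs_k$ and $|p_{k+1}-p_k|\le C\theta_ks_k$. On the other hand,
\[
\ip{p_{k+1}-p_k}{v_k}=\alpha s_k\theta_k\ip{g_k}{v_k}\ge\tfrac34\alpha\theta_ks_k>0 .
\]
Thus $\ip{\nu_k}{v_k}\ge c_1/N$, with $c_1>0$ depending only on $n$. We take $N=\lfloor c_1/(2r)\rfloor$, which gives (b).

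(iii): The ratios of scalar products telescope along each segment. By \eqref{gain} and \eqref{len},
\begin{align*}
\log\theta_{J+1}&\le\alpha\ell+\sum_{m<m^*}\log\frac{H_{m+1}(f_m)}{H_{m+1}(f_{m+1})}
\le\alpha\ell-\frac45\delta m^*+\log\frac{H_0(f_0)}{H_{m^*}(f_{m^*})}\\
&\le\frac{N^\kappa}{32d}-\frac{N^\kappa}{10d}+1 .
\end{align*}
This proves (d) for large $M/r$.
\end{proof}

\begin{theo}[Optimal Constant]\label{sharpbeta}
Let $n\ge2$. If $M/r$ is large enough, depending on $n$, then
\[
c\,(M/r)^{2^{n-1}-1}\le\log\beta_n(M,r)\le C\,(M/r)^{2^{n-1}-1}.
\]
The lower bound is realized on $[0,1]$, with piecewise constant polytopes $F(t)$ and finitely many constraints $\ip{\nu_k}x\le b_k(t)$, where $|\nu_k|=1$ and $b_k$ is Lipschitz with $r\le b_k'\le M$.
\end{theo}

\begin{proof}
The upper bound is Theorem \ref{upper}. For the lower bound, take the data of Lemma \ref{chain}. Put $t_0=0$ and $t_k=(r/4M)^{J-k}$ for $1\le k\le J$. On $[t_{k-1},t_k[$ let $F=W_k$ and $\bar x'=v_k$, with $\bar x(0)=0$. For $t\ge1$ let $F=W_J$. Define $\Omega(t)$ by the inequalities
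\[
h_k(t,x):=\ip{\nu_k}{x-\bar x(t_k)}+r(t_k-t)^+-M(t-t_k)^+\le0,\qquad1\le k\le J.
\]
Since $\partial_th_k\le-r$, condition \eqref{recede} holds.

The trajectory $\bar x$ is feasible. Indeed, $h_k(t,\bar x(t))\le0$ for $t\ge t_k$ by the speed bound, and for $t\in[t_{k-1},t_k]$ by (b). For $t\le t_{k-1}$,
\[
h_k(t,\bar x(t))\le-2r(t_k-t_{k-1})+Mt_{k-1}+rt_k\le-rt_k/4 .
\]
This also shows that $0$ is interior to $\Omega(0)$. So, for small $\varrho>0$, the trajectory $\hat x=\bar x-\varrho e_1$ starts in $\Omega(0)$ and has violation at most $\varrho$.

Let $x$ be any feasible trajectory from $\hat x(0)$, and put $\xi=x-\bar x$. By (a), $\ip{p_k}\xi$ does not increase on $[t_{k-1},t_k]$. Feasibility at $t_k$ gives $\ip{\nu_k}{\xi(t_k)}\le0$. Hence
\begin{equation}\label{mono}
\ip{p_{k+1}}{\xi(t_k)}\le\ip{p_k}{\xi(t_k)}\le\ip{p_k}{\xi(t_{k-1})}.
\end{equation}
By (d), $\ip{e_1}{\xi(1)}\le-e^\Lambda\varrho$. Therefore $|x(1)-\hat x(1)|\ge(e^\Lambda-1)\varrho$, and $\beta_n\ge e^\Lambda-1$.
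\end{proof}

\begin{rema}
\
\begin{enumerate}
\item Adding a state $x_0$ with $x_0'=M$ turns the example into one with the fixed constraint $\max_kh_k(x_0/M,x)\le0$ in $\R^{n+1}$. It satisfies \eqref{ipc} with $v=(M,0)$ and $\eps=r/2$. So the same lower bound holds for time-independent constraints in one more dimension.
\item The constant depends on the dimension even when $M/r$ is fixed. For $n\ge3$ take $J=n-2$, $W_k=\co\{0,e_{k+1},\dots,e_n\}$, $v_k=e_{k+1}$ and $p_k=2^{-k}(4e_k+e_{k+1})$. Then (a) and (b) hold with $M=1$ and $r=1/10$. The preceding proof, with $\hat x=\bar x-\varrho p_1/|p_1|$, gives $\beta_n(1,1/10)\ge2^{n-2}-1$. For growing sets the constant is at most $10$, by Remark \ref{left}.
\end{enumerate}
\end{rema}

\section{Lipschitz Continuity and the Critical Discount}

\begin{theo}\label{lip}
Suppose that the velocity sets $\{({\bf f},{\bf L})(t,x,u):u\in U(t)\}$ and the constraints $\Omega(t)\times\R$ satisfy Assumptions \ref{gen} in $\R^{n+1}$. Then there are $C_0,K>0$ such that, for all $\lambda>K$ and $t\ge0$, the function $V(t,\cdot)$ is finite and Lipschitz on $\Omega(t)$, with constant $C_0\lambda e^{-\lambda t}/(\lambda-K)$.
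\end{theo}

\begin{proof}
By measurable selection, trajectory-control pairs correspond to trajectories $(x,z)$ of the augmented inclusion with $z(t)=0$. Feasible ones exist from every point of $\Omega(t)$, by Theorem \ref{general} applied on successive bounded intervals. Integrating by parts as in \cite{B}, the cost equals $\lambda\int_t^\infty e^{-\lambda s}z(s)\,ds$. Given a feasible trajectory from $(x^0,0)$, Theorem \ref{general} provides one from $(x^1,0)$ that stays within $C_0e^{K(s-t)}|x^1-x^0|$ of it. Integrate this bound, take the infimum, and exchange $x^0$ and $x^1$.
\end{proof}

\begin{theo}[Critical Discount]\label{sharpK}
Let $\gamma>0$ and let $M/r$ be large enough, depending on $n$. For $n\ge3$,
\[
c\,\frac\gamma M\Big(\frac Mr\Big)^{2^{n-1}-1}\le K_n(M,r,\gamma)\le C\,\frac\gamma M\Big(\frac Mr\Big)^{2^{n-1}-1}.
\]
For $n=2$, we have $c\gamma/r\le K_2(M,r,\gamma)\le C\gamma M/r^2$. The lower bounds are realized with $F$ periodic and $\Omega$ Lipschitz with constant $M$.
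\end{theo}

\begin{proof}
(i): We prove the upper bounds. Let $\beta$ be as in Theorem \ref{upper}. Put $\Delta=M/\gamma$ if $n\ge3$, and $\Delta=r/(4\gamma)$ if $n=2$. Take a feasible trajectory $\hat x$ on $[t,\infty[$ and a point $x^1\in\Omega(t)$. On each successive interval of length $\Delta$, translate $\hat x$ so that it starts at the current point, and correct it by Theorem \ref{upper}. The violation of the translate is at most the current error, so the error grows by a factor of at most $1+\beta$. We obtain a feasible $x$ from $x^1$ with
\[
|x(s)-\hat x(s)|\le(1+\beta)^{1+(s-t)/\Delta}|x^1-\hat x(t)| .
\]
As ${\bf L}$ is Lipschitz, so is $V(t,\cdot)$ for $\lambda>\Delta^{-1}\log(1+\beta)$.

(ii): We construct the example. Take the data of Lemma \ref{chain}, and put
\[
\Theta=\frac{2M}\gamma,\qquad\tau=\frac\Theta{2J},\qquad t_k=k\tau,\qquad b=\frac M{2\sqrt n}.
\]
We may assume $r\le b/2$. On $[t_{k-1},t_k[$, for $1\le k\le J$, let $F=W_k$ and $\bar x'=v_k$. On $[\Theta/2,\Theta[$ let
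\[
F(t)=(1-s)W_J+sW_1,\qquad s=2t/\Theta-1,
\]
and let $\bar x'(t)$ be a measurable choice of maximizer of $\ip{e_1}\cdot$ on $F(t)$. Extend $F$ and $\bar x'$ to $\R$ with period $\Theta$, and set $\bar x(0)=0$. Since $W_1\subset W_J+M\B$, the map $F$ is $\gamma$-right absolutely continuous. By (c), $\ip{e_1}{\bar x'}\ge b$. Define
\[
\Omega(t)=\bigcup_{-\infty<s\le t}B\big(\bar x(s),r(t-s)\big),\qquad{\bf L}(t,x)=\min\{1,|x-\bar x(t)|\}.
\]
A point $y$ of the ball with index $s$ satisfies
\begin{equation}\label{wake}
|y-\bar x(t)|\ge(b-r)(t-s)\ge b(t-s)/2 .
\end{equation}
In particular $\Omega(t)$ is closed. It is immediate that $\Omega$ satisfies \eqref{recede} and is $M$-Lipschitz. Since $\bar x$ is feasible, $V(0,0)=0$.

(iii): Put $\eps_0=b\tau/2$. Let $y\in\Omega(t_k)$ with $|y-\bar x(t_k)|\le\eps_0$. By \eqref{wake}, $y$ belongs to a ball with index $s\in[t_{k-1},t_k]$. By (b),
\[
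\ip{\nu_k}{y-\bar x(t_k)}\le-2r(t_k-s)+r(t_k-s)\le0 .
\]
The same holds in every later period.

For small $\varrho>0$, let $x$ be any feasible trajectory with $x(0)=\bar x(-\varrho)\in\Omega(0)$, and put $\xi=x-\bar x$. Then $\ip{e_1}{\xi(0)}\le-b\varrho$. As long as $|\xi|\le\eps_0$, the inequalities \eqref{mono} hold in the first half of each period. In the second half, $\ip{e_1}\xi$ does not increase. So, if $|\xi|\le\eps_0$ on $[0,i\Theta]$, then
\[
\ip{e_1}{\xi(i\Theta)}\le-b\varrho\,e^{i\Lambda}.
\]
Consequently $|\xi|$ exceeds $\eps_0$ no later than the time $\Theta+\frac\Theta\Lambda\log\frac{\eps_0}{b\varrho}$. It then stays above $\eps_0/2$ for a time $\eps_0/(4M)$, because $|\xi'|\le2M$. It follows that
\[
V(0,\bar x(-\varrho))\ge c_0\,\varrho^{\lambda\Theta/\Lambda},
\]
with $c_0>0$ independent of $\varrho$. As $|\bar x(-\varrho)|\le M\varrho$, the function $V(0,\cdot)$ is not Lipschitz when $0<\lambda<\Lambda/\Theta$. Thus $K_n\ge\gamma\Lambda/(2M)$, and (d) concludes the proof.
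\end{proof}

\section*{Conclusions}

For bounded convex data with a space-time inward pointing condition, the direction of the one-sided continuity hypothesis does not affect the validity of linear distance estimates, nor the Lipschitz regularity of the value function for large discounts. It does decide their size. In the state-independent class of Assumptions \ref{model}, the logarithm of the optimal constant, and for $n\ge3$ the critical discount, grow like the power $2^{n-1}-1$ of the inverse inward margin.

Three points remain outside our results. In the plane, our bounds for the critical discount differ by a factor $M/r$. The constraint in Theorem \ref{sharpK}, unlike that in Theorem \ref{sharpbeta}, is not presented by finitely many smooth inequalities. Finally, we have not treated the nonconvex or unbounded velocity sets allowed in \cite{B}.

\end{document}
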